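# Spectral Shrinkage of Entropic Optimal Transport Beyond Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian marginals on a separable Hilbert space, Yun showed that the correlation operator of the Entropic Optimal Transport (EOT) coupling is obtained by applying a scalar shrinkage function to the singular values of $\mathbf A^{1/2}\mathbf B^{1/2}$. We show that this formula is the extremal case of sharp, dimension-free statements about non-Gaussian marginals. If the marginals are more log-concave than $N(0,\mathbf A)$ and $N(0,\mathbf B)$, the whole spectrum of the optimal correlation operator is weakly majorized by the Gaussian one. No smoothness, commutativity or non-degeneracy is assumed, and a termwise bound is false. If one marginal has finite Fisher information and the other has finite variance, the shrinkage formula becomes an operator lower bound, whose equality case contains Yun's theorem. Finally, among all marginals with given covariances, Gaussians have the largest entropic bias, at every regularization level.

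## 1. Introduction

EOT between Gaussian measures $N(0,\mathbf A)$ and $N(0,\mathbf B)$ has a closed form, both in Euclidean space [13] and in Hilbert space [16]. Yun [19, Theorem 3.4] gave it a spectral form. If $\lambda_1\ge\lambda_2\ge\cdots$ are the singular values of $\mathbf A^{1/2}\mathbf B^{1/2}$, then the optimal correlation operator $\mathbf R_\varepsilon$ has singular values
$$
r_j=f_\varepsilon(\lambda_j),\qquad f_\varepsilon(x)=\frac{2x}{\sqrt{4x^2+\varepsilon^2}+\varepsilon}.
$$
Georgakis and Panaretos [12] extended this to correlated Gaussian references. These works use Gaussianity to reduce EOT to an optimization over covariance operators. We study what remains true for other marginals, where that reduction is unavailable.

**Extremality of the Gaussian Spectrum.** Our main result, Theorem 3.3, concerns marginals that are more log-concave than $N(0,\mathbf A)$ and $N(0,\mathbf B)$. Gaussian processes conditioned on convex constraints are an example. It states that
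$$
\sum_{j\le k}s_j(\mathbf R_\varepsilon)\le\sum_{j\le k}f_\varepsilon(\lambda_j)\qquad\text{for all }k\ge1,\ \varepsilon>0,
$$
and gives the same bound for nonlinear Lipschitz features.

The closest earlier comparisons are the Riccati bounds on conditional covariances of Chewi and Pooladian [7] and Del Moral [8]. To be sharp, these need a lower Hessian bound for one marginal and an upper Hessian bound for the other. With lower bounds alone, that method gives $s_1(\mathbf R_\varepsilon)\le\lambda_1/\varepsilon$, which says nothing for $\varepsilon\le\lambda_1$. Spectral gap estimates such as those in [4] concern only the top singular value.

**A Shrinkage Identity for General Marginals.** Now let $\mathbf A$ be the inverse Fisher information of the first marginal and $\mathbf B$ the covariance of the second. Theorem 3.4 gives an exact identity for the regression $\mathbb E[Y|X]$, with no convexity assumption. It implies
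$$
\operatorname{Cov}(\mathbb E[Y|X])=\mathbf B^{1/2}\mathbf S_\varepsilon^2\mathbf B^{1/2}\quad\text{with}\quad \mathbf S_\varepsilon\succeq f_\varepsilon\big((\mathbf B^{1/2}\mathbf A\mathbf B^{1/2})^{1/2}\big).
$$
Equality holds exactly when the regression is linear in the score of $X$. This covers all Gaussian pairs and some non-Gaussian ones.

**Entropic Bias.** For general marginals on $\mathbb R^d$, the bias $\mathcal W_{2,\varepsilon}^2-\mathcal W_2^2$ has been studied through bounds with dimension-dependent constants [6, 10] and expansions as $\varepsilon\downarrow0$ [5, 17]. Theorem 3.5 shows that Yun's Gaussian formula [19, Corollary 3.5] bounds the bias of every pair with the same covariances, for every $\varepsilon$ and in every dimension. The case of equal marginals on $\mathbb R^d$ is essentially the self-coupling inequality of Zou, Chen, Özgür and Wang [20].

## 2. Preliminaries

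### 2.1. Notations

Let $\mathcal H$ be a real separable Hilbert space, and let $\mathbf A,\mathbf B$ be non-negative trace-class operators on it. Marginals have finite second moments and, without loss of generality, are centered. We write $s_j$ for singular values, $\mathcal R$ for ranges, $|\mathbf T|=(\mathbf T^*\mathbf T)^{1/2}$, and $L_0^2$ for centered square-integrable functions. The variance of a random vector is the trace of its covariance.

Let $\mathbf A^{1/2}\mathbf B^{1/2}=\mathbf U\mathbf K$ be the polar decomposition, so that $\mathbf K=(\mathbf B^{1/2}\mathbf A\mathbf B^{1/2})^{1/2}$. Choose orthonormal eigenvectors $v_j$ for the positive eigenvalues $\lambda_j$ of $\mathbf K$, and put $u_j=\mathbf Uv_j$. Beyond the rank of $\mathbf K$, set $\lambda_j=r_j=0$. We will often use
$$
x\,(1-f_\varepsilon(x)^2)=\varepsilon f_\varepsilon(x).\tag{1}
$$

### 2.2. Review of EOT

For $\pi\in\Pi(\mu,\nu)$, let $\mathcal I(\pi)=\mathrm{KL}(\pi\|\mu\otimes\nu)$ and
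$$
\mathcal W_{2,\varepsilon}^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\big\{\mathbb E_\pi\|X-Y\|^2+2\varepsilon\,\mathcal I(\pi)\big\}.
$$
The minimizer $\pi_\varepsilon$ maximizes $\mathcal J(\pi)=\mathbb E_\pi\langle X,Y\rangle-\varepsilon\mathcal I(\pi)$. Its conditional expectation operator is
$$
\mathbf P:L^2_0(\nu)\to L^2_0(\mu),\qquad \mathbf Pq(x)=\mathbb E[q(Y)|X=x].
$$
Dilating both marginals by $\varepsilon^{-1/2}$ reduces each statement in Section 3 to $\varepsilon=1$, and **all proofs there take $\varepsilon=1$**.

We use the following standard fact [18, Theorem 4.2]. On Polish spaces, for a cost $0\le c\in L^1(\mu\otimes\nu)$, the functional $\int c\,d\pi+\mathcal I(\pi)$ has a unique minimizer in $\Pi(\mu,\nu)$. Its density with respect to $\mu\otimes\nu$ is $e^{w_1(x)+w_2(y)-c(x,y)}$, with integrable potentials that are unique up to a constant. The minimum is $\int w_1d\mu+\int w_2d\nu$.

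If $\operatorname{Cov}\mu\preceq\mathbf A$, the map $\mathbf A^{1/2}a\mapsto\langle a,X\rangle$ extends to a contraction $\xi:\mathcal H\to L_0^2(\mu)$ that vanishes on $\ker\mathbf A$. If $\operatorname{Cov}\nu\preceq\mathbf B$, define $\eta$ in the same way. The **correlation operator** of a coupling is given by
$$
\langle u,\mathbf Rv\rangle=\mathbb E[\xi(u)\eta(v)],
$$
so the cross-covariance is $\mathbf A^{1/2}\mathbf R\mathbf B^{1/2}$. This is the Green's correlation operator of [19] for the pair $(\mathbf A^{1/2},\mathbf B^{1/2})$. Other choices of square roots give the same singular values. With $\xi_j=\xi(u_j)=\lambda_j^{-1}\langle\mathbf B^{1/2}v_j,X\rangle$ and $\eta_j=\eta(v_j)$, every coupling satisfies
$$
\mathbb E\langle X,Y\rangle=\operatorname{tr}[\mathbf R\mathbf B^{1/2}\mathbf A^{1/2}]=\sum_j\lambda_j\,\mathbb E[\xi_j\eta_j].\tag{2}
$$

**Theorem 2.1** (Yun [19, Theorem 3.4 and Corollary 3.5]). *For $\mu=N(0,\mathbf A)$ and $\nu=N(0,\mathbf B)$, the correlation operator of $\pi_\varepsilon$ is $\mathbf R_\varepsilon=\mathbf Uf_\varepsilon(\mathbf K)$, and*
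$$
\mathcal W_{2,\varepsilon}^2-\mathcal W_2^2=\operatorname{tr}g_\varepsilon(\mathbf K),\qquad g_\varepsilon(x)=2x(1-f_\varepsilon(x))-\varepsilon\log(1-f_\varepsilon(x)^2).
$$

Passing from $(X,Y)$ to the sequences $(\xi_j)$ and $(\eta_j)$ cannot increase $\mathcal I$. Conversely, a coupling of the sequences lifts to one of $\mu$ and $\nu$ with the same $\mathcal I$, by drawing $X$ and $Y$ independently given their sequences. By (2), $\pi_\varepsilon$ is such a lift, and both $\mathbb E_{\pi_\varepsilon}\langle X,Y\rangle$ and the bias depend on the marginals only through the laws of the two sequences.

We call $(\mu,\nu)$ **effectively Gaussian** if each sequence is i.i.d. $N(0,1)$. When $\mathbf A$ and $\mathbf B$ are injective, this means that $\mu=N(0,\mathbf A)$ and $\nu=N(0,\mathbf B)$.

We also use two classical results on $\mathbb R^d$.

- **Brascamp–Lieb inequality** [2, Theorem 4.1]. For a probability density $e^{-V}$ with $V\in C^2$ and $\nabla^2V\succ0$, every $C^1$ function $F$ of finite variance satisfies $\operatorname{Var}F\le\mathbb E\langle(\nabla^2V)^{-1}\nabla F,\nabla F\rangle$.
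- **Caffarelli's contraction theorem** [3, Theorem 11]. If $\gamma$ is any non-degenerate Gaussian measure and $d\nu/d\gamma$ is log-concave, then the Brenier map from $\gamma$ to $\nu$ is $1$-Lipschitz.

## 3. Non-Gaussian EOT

### 3.1. Admissible Marginals

**Definition 3.1.** The law of $X$ belongs to $\mathcal C(\mathbf A)$ if the following holds for every finite-dimensional subspace $E$ and every $\delta>0$. With $Z$ an independent standard Gaussian vector in $E$, the vector $\mathbf\Pi_EX+\sqrt\delta Z$ has a density $e^{-V}$ on $E$ such that
$$
\nabla^2V\succeq(\mathbf\Pi_E\mathbf A\mathbf\Pi_E+\delta\mathbf I)^{-1}.
$$

Strong log-concavity is stable under projection and convolution [2, Theorem 4.3]. Thus $\mathcal C(\mathbf A)$ contains, after centering, every probability measure $e^{-F}N(0,\mathbf A)$ with $F:\mathcal H\to(-\infty,\infty]$ convex and lower semicontinuous.

**Definition 3.2.** A map $\Phi:\mathcal H\to\mathbb R^k$ is an **$\mathbf A$-contraction** if $\Phi(x)=\Phi_0(\langle a_1,x\rangle,\dots,\langle a_n,x\rangle)$, where $\Phi_0$ is $1$-Lipschitz and $\langle a_i,\mathbf Aa_j\rangle=\delta_{ij}$.

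On $\mathbb R^d$ with $\mathbf A\succ0$, this says that $|\Phi(x)-\Phi(x')|\le|\mathbf A^{-1/2}(x-x')|$.

Let $\mu\in\mathcal C(\mathbf A)$. Applying the Brascamp–Lieb inequality and letting $\delta\downarrow0$ gives $\operatorname{Cov}\mu\preceq\mathbf A$. For $\zeta=(\langle a_i,X\rangle)_{i\le n}$, it also gives
$$
\operatorname{Var}F(\zeta)\le\mathbb E|\nabla F(\zeta)|^2\qquad\text{for }F\in C^1\text{ with bounded gradient}.\tag{3}
$$
In particular, $\operatorname{Var}\Phi(X)\le k$ for every $\mathbf A$-contraction into $\mathbb R^k$.

We first work in the **regular setting**: $\mathcal H=\mathbb R^d$, $\varepsilon=1$, $\mathbf A=\mathbf I$, $\mathbf B=\operatorname{diag}(\lambda_j^2)\succ0$, and $\mu=e^{-V}dx$, $\nu=e^{-W}dy$, where $V,W$ are smooth with $\nabla^2V\succeq\mathbf I$ and $\nabla^2W\succeq\mathbf B^{-1}$. As in [7], we apply the Brascamp–Lieb inequality to conditional laws. The test function below is chosen so that the unknown Hessian of the potential cancels.

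**Lemma 3.1** (Energy Inequality). *In the regular setting, for bounded $p\in L_0^2(\mu)$, the function $\mathbf P^*p$ is smooth and Lipschitz, and*
$$
\int|\nabla\mathbf P^*p|^2d\nu\le\|(\mathbf I-\mathbf P\mathbf P^*)p\|^2_{L^2(\mu)}.
$$

*Proof.* Write the density of $\pi_1$ with respect to $\mu\otimes\nu$ as $e^{\langle x,y\rangle-\varphi(x)-\psi(y)}$. By the marginal constraints, $\varphi$ and $\psi$ agree almost everywhere with log-Laplace transforms. These are convex and finite almost everywhere, hence finite and smooth everywhere, and we use these versions.

Put $q=\mathbf P^*p$. Differentiation under the integral gives
$$
\begin{gathered}
\mathbf H(x):=\nabla^2\varphi(x)=\operatorname{Cov}(Y|X=x)\succ0,\\
\nabla q(y)=\operatorname{Cov}(p(X),X|Y=y),\qquad \nabla\mathbf Pq(x)=\operatorname{Cov}(q(Y),Y|X=x).
\end{gathered}
$$
The law of $X$ given $Y=y$ has a potential with Hessian at least $\mathbf H+\mathbf I$. Its covariance is therefore at most $\mathbf I$, so $\nabla q$ is bounded. By Bessel's inequality,
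$$
\langle\mathbf H^{-1}\nabla\mathbf Pq,\nabla\mathbf Pq\rangle(x)\le\operatorname{Var}(q(Y)|X=x).\tag{4}
$$

Set $\mathcal E=\int|\nabla q|^2d\nu$ and $D=\mathbb E\operatorname{Var}(q(Y)|X)=\|q\|^2-\|\mathbf Pq\|^2$. Consider
$$
F_y(x)=\mathbf Pq(x)+\langle\nabla q(y),x\rangle.
$$
We have $\langle(\mathbf H+\mathbf I)^{-1}(a+b),a+b\rangle\le\langle\mathbf H^{-1}a,a\rangle+|b|^2$ for all vectors $a,b$. The Brascamp–Lieb inequality and (4) therefore give
$$
\mathbb E\operatorname{Var}(F_Y(X)|Y)\le D+\mathcal E.
$$
Since $\langle p,\mathbf Pq\rangle=\|q\|^2$, we also have
$$
\begin{aligned}
\mathbb E\operatorname{Cov}(p(X),F_Y(X)|Y)&=\langle p,\mathbf Pq\rangle-\langle q,\mathbf P^*\mathbf Pq\rangle+\mathcal E=D+\mathcal E,\\
\mathbb E\operatorname{Var}(p(X)|Y)&=\|p\|^2-\|q\|^2=\|p-\mathbf Pq\|^2+D.
\end{aligned}
$$
Combining the three relations,
$$
0\le\mathbb E\operatorname{Var}\big(p(X)-F_Y(X)\,\big|\,Y\big)\le\|p-\mathbf Pq\|^2-\mathcal E.\qquad\square
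$$

### 3.2. Spectral Shrinkage of Correlations

In the regular setting, let $\gamma=N(0,\mathbf B)$ and let $T$ be the Brenier map from $\gamma$ to $\nu$. Then $\mathbf Jq=q\circ T$ is an isometry from $L^2_0(\nu)$ into $L^2_0(\gamma)$. Let $\mathbf L$ be the Ornstein–Uhlenbeck operator on $L_0^2(\gamma)$ with quadratic form $\int|\nabla u|^2d\gamma$. Its eigenfunctions are the Hermite polynomials of multi-index $n\ne0$, with eigenvalues $\sum_in_i\lambda_i^{-2}$. The idea of comparing spectra through a contraction is due to E. Milman [15].

**Proposition 3.2** (Operator Shrinkage). *In the regular setting, $\mathbf J|\mathbf P|\mathbf J^*\preceq f_1(\mathbf L^{-1/2})$.*

*Proof.* Put $\mathbf Q=\mathbf J\mathbf P^*$, so that $\mathbf Q^*\mathbf Q=\mathbf P\mathbf P^*$. By Caffarelli's theorem, $|\nabla(q\circ T)|\le|\nabla q|\circ T$ almost everywhere for smooth $q$. Lemma 3.1 gives
$$
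\|\mathbf L^{1/2}\mathbf Qp\|\le\|(\mathbf I-\mathbf Q^*\mathbf Q)p\|
$$
for bounded $p$. This extends to all $p\in L^2_0(\mu)$ because $\mathbf L^{1/2}$ is closed.

Take the polar decomposition $\mathbf Q^*=\mathbf V\mathbf N$, where $\mathbf N=(\mathbf Q\mathbf Q^*)^{1/2}=\mathbf J|\mathbf P|\mathbf J^*$. For $p=\mathbf Vu$ we have $\mathbf Qp=\mathbf Nu$ and $(\mathbf I-\mathbf Q^*\mathbf Q)p=\mathbf V(\mathbf I-\mathbf N^2)u$. Hence
$$
\|\mathbf L^{1/2}\mathbf Nu\|\le\|(\mathbf I-\mathbf N^2)u\|,\qquad u\in L_0^2(\gamma).
$$
As $\mathbf L\succeq\lambda_1^{-2}\mathbf I$, this excludes $1$ from the spectrum of the non-negative contraction $\mathbf N$. So $\mathbf Z=\mathbf N(\mathbf I-\mathbf N^2)^{-1}$ is bounded, and $\mathbf Z=\mathbf L^{-1/2}\mathbf C$ for a contraction $\mathbf C$. It follows that $\mathbf Z^2=\mathbf Z\mathbf Z^*\preceq\mathbf L^{-1}$. By (1), $\mathbf N=f_1(\mathbf Z)$, and Lemma A.1 finishes the proof. $\square$

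The spectrum of $f_1(\mathbf L^{-1/2})$ contains infinitely many values besides the $r_j$, so the proposition alone does not give the main theorem. We will also use a second property of $T$: it contracts the norm $|\mathbf B^{-1/2}\cdot|$ in mean square.

**Theorem 3.3** (Main Theorem). *Let $\mu\in\mathcal C(\mathbf A)$, $\nu\in\mathcal C(\mathbf B)$, $\varepsilon>0$ and $(X,Y)\sim\pi_\varepsilon$, and let $r_j=f_\varepsilon(\lambda_j)$.*

1. *For every $\mathbf A$-contraction $\Phi$ and $\mathbf B$-contraction $\Psi$ into $\mathbb R^k$,*
$$
\sum_{l\le k}\operatorname{Cov}(\Phi_l(X),\Psi_l(Y))\le\sum_{j\le k}r_j-\frac{r_k}2\big[2k-\operatorname{Var}\Phi(X)-\operatorname{Var}\Psi(Y)\big]\le\sum_{j\le k}r_j.\tag{5}
$$
2. *For every $k$, $\sum_{j\le k}s_j(\mathbf R_\varepsilon)\le\sum_{j\le k}r_j$. Consequently $\mathbf R_\varepsilon$ is trace-class, and $\|\mathbf R_\varepsilon\|\le\|f_\varepsilon(\mathbf K)\|$ in every unitarily invariant norm.*
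3. *$\mathbb E\langle X,Y\rangle\le\operatorname{tr}[\mathbf Kf_\varepsilon(\mathbf K)]$, with equality if and only if $(\mu,\nu)$ is effectively Gaussian.*

*Proof.* **Step 1: The regular setting.** Subtracting constants, assume that $\Phi(X)$ and $\Psi(Y)$ are centered. Let $\mathbf\Delta_i$ be the projection in $L^2_0(\gamma)$ onto the Hermite polynomials with $n_i\ge1$ and $n_{i+1}=\dots=n_d=0$. These projections sum to the identity and commute with $\mathbf L$. On the range of $\mathbf\Delta_i$ we have $\mathbf L\succeq\lambda_i^{-2}\mathbf I$. Proposition 3.2 gives
$$
\sum_l\langle\Psi_l,|\mathbf P|\Psi_l\rangle\le\sum_ir_i\alpha_i,\qquad \alpha_i:=\sum_l\|\mathbf\Delta_i(\Psi_l\circ T)\|^2.
$$
Here $\sum_i\alpha_i=\operatorname{Var}\Psi(Y)$. The Hermite expansion shows that $\|\mathbf\Delta_iu\|^2\le\lambda_i^2\|\partial_iu\|^2$. Since $\Psi$ is a $\mathbf B$-contraction, Lemma A.2 gives
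$$
\alpha_i\le\lambda_i^2\int|\mathbf B^{-1/2}\partial_iT|^2d\gamma\le1.
$$
The $r_i$ are non-increasing, so
$$
\sum_l\langle\Psi_l,|\mathbf P|\Psi_l\rangle\le\sum_i(r_i-r_k)\alpha_i+r_k\sum_i\alpha_i\le\sum_{i\le k}r_i-r_k\big[k-\operatorname{Var}\Psi(Y)\big].\tag{6}
$$

**Step 2: Symmetrization.** Let $\mathbf A,\mathbf B\succ0$ on $\mathbb R^d$, and let the marginals have smooth potentials with $\nabla^2V\succeq\mathbf A^{-1}$ and $\nabla^2W\succeq\mathbf B^{-1}$. For an orthogonal matrix $\mathbf O$, the change of variables
$$
(x,y)\mapsto(\mathbf O\mathbf A^{-1/2}x,\ \mathbf O\mathbf A^{1/2}y)
$$
preserves $\langle x,y\rangle$ and $\mathcal I$. A suitable $\mathbf O$ leads to the regular setting, with the same $\lambda_j$. Hence (6) holds for these marginals. Exchanging them, it also holds for $\Phi$ and $|\mathbf P^*|$. By polar decomposition and the Cauchy–Schwarz inequality,
$$
2\langle\Phi_l,\mathbf P\Psi_l\rangle\le\langle\Phi_l,|\mathbf P^*|\Phi_l\rangle+\langle\Psi_l,|\mathbf P|\Psi_l\rangle.
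$$
Summing over $l$ proves (5) in this case.

**Step 3: Approximation.** Choose increasing finite-dimensional subspaces $E_m$ with dense union that contain the vectors defining $\Phi$ and $\Psi$. Choose $\delta_m>0$ with $\delta_m\dim E_m\to0$. Let $\mu_m,\nu_m$ be the smoothed projections in Definition 3.1. Put $\mathbf A_m=\mathbf\Pi_{E_m}(\mathbf A+\delta_m\mathbf I)\mathbf\Pi_{E_m}$, and define $\mathbf B_m$ likewise.

Then $\mu_m\to\mu$ and $\nu_m\to\nu$ in $\mathcal W_2$, so the EOT couplings converge in $\mathcal W_2$ by Lemma A.3. Also $\mathbf A_m\to\mathbf A$ and $\mathbf B_m\to\mathbf B$ in norm, so each singular value of $\mathbf A_m^{1/2}\mathbf B_m^{1/2}$ converges to the corresponding $\lambda_j$. Finally, $\langle a_i,\mathbf A_ma_j\rangle\to\delta_{ij}$. Hence there are $c_m\to1$ such that $c_m\Phi$ is an $\mathbf A_m$-contraction on $E_m$, and similarly for $\Psi$. Applying Step 2 and passing to the limit proves part 1.

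**Step 4: Majorization.** Taking linear $\Phi$ and $\Psi$ in (5) gives
$$
\sum_{j\le k}\langle e_j,\mathbf R_\varepsilon e_j'\rangle\le\sum_{j\le k}r_j
$$
for all orthonormal families $e_j\in\mathcal R(\mathbf A^{1/2})$ and $e_j'\in\mathcal R(\mathbf B^{1/2})$. By density, the bound extends to the closures of these ranges, on which $\mathbf R_\varepsilon$ is supported. Ky Fan's maximum principle and dominance theorem give part 2.

**Step 5: Equality.** By (2) and summation by parts,
$$
\operatorname{tr}[\mathbf Kf_1(\mathbf K)]-\mathbb E\langle X,Y\rangle=\sum_k(\lambda_k-\lambda_{k+1})\sum_{j\le k}\big(r_j-\mathbb E[\xi_j\eta_j]\big),
$$
and every term is non-negative by (5). Suppose the sum vanishes. Every $j$ with $\lambda_j>0$ satisfies $j\le k$ for some $k$ with $\lambda_k>\lambda_{k+1}$. The correction term in (5) then forces $\operatorname{Var}\xi_j=\operatorname{Var}\eta_j=1$.

Let $\zeta=(\xi_1,\dots,\xi_n)$ and $j\le n$. Apply (3) to $z\mapsto z_j+tF(z)$ and let $t\to0$ from both sides. This gives $\mathbb E[\xi_jF(\zeta)]=\mathbb E\,\partial_jF(\zeta)$, which is Stein's characterization of $N(0,\mathbf I_n)$. The same argument applies to $(\eta_j)$. The converse follows from Theorem 2.1 and the reduction after it. $\square$

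By Theorem 2.1, Gaussian marginals attain all these bounds for every $\mathbf A$, $\mathbf B$ and $\varepsilon$. The next example shows that two natural strengthenings are false.

**Example 3.1** (Limits of the Comparison). Take $\varepsilon=1$.

*The termwise bound $s_j(\mathbf R_\varepsilon)\le r_j$ fails.* Condition a standard Gaussian vector in $\mathbb R^2$ on the convex set $\{z_2\ge z_1^2\}$, and center it to obtain $(\zeta_1,\zeta_2)$. Let $\mu$ and $\nu$ be the laws of $(\zeta_1,\zeta_2,0)$ and $(\zeta_1,0,\zeta_2)$, with $\mathbf A=\operatorname{diag}(1,1,0)$ and $\mathbf B=\operatorname{diag}(1,0,1)$. Then $r_2=0$.

The coupling $\pi_1$ is the lift of the law of $(X_1,Y_1)$. That law has density $e^{st-\varphi(s)-\varphi(t)}$ with respect to the product of its marginals, with $\varphi$ even. The function $m(t)=\mathbb E[\zeta_2|\zeta_1=t]$ is even and non-constant. By parity, the singular values of $\mathbf R_1$ include $\mathbb E[X_1Y_1]$ and $\mathbb E[m(X_1)m(Y_1)]$. For $F(t)=t$ and for $F=m$,
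$$
\mathbb E[F(X_1)F(Y_1)]=\sum_{n\ge0}\frac1{n!}\Big(\mathbb E\big[\zeta_1^nF(\zeta_1)e^{-\varphi(\zeta_1)}\big]\Big)^2>0,
$$
because a non-zero signed measure with finite exponential moments has a non-zero moment. Thus $s_2(\mathbf R_1)>0=r_2$.

*Covariance bounds cannot replace log-concavity.* If $\mu=\nu$ is uniform on $\{-1,1\}$, the optimal correlation is $\tanh1$, which exceeds $f_1(1)=(\sqrt5-1)/2$.

We now drop convexity and prove a comparison in the other direction.

**Definition 3.3.** A measure $\mu$ has **inverse Fisher information** $\mathbf A$ if there is a partial isometry $\mathsf s:\mathcal H\to L_0^2(\mu)$, with initial space $\overline{\mathcal R(\mathbf A)}$, such that
$$
\mathbb E[F(X)\,\mathsf s(h)]=\mathbb E\langle\nabla F(X),\mathbf A^{1/2}h\rangle,\qquad F\in C_b^1(\mathcal H),\ h\in\mathcal H.
$$

For a density $e^{-V}$ on $\mathbb R^d$ with Fisher information matrix $\mathbf A^{-1}$, one has $\mathsf s(h)=\langle\nabla V,\mathbf A^{1/2}h\rangle$. For $N(0,\mathbf A)$, one has $\mathsf s=\xi$.

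**Theorem 3.4** (Shrinkage Identity). *Let $\mu$ have inverse Fisher information $\mathbf A$, let $\nu$ be any measure with covariance $\mathbf B$, and put $\mathbf S_\varepsilon=|\mathbf P\eta|$. Then*
$$
\varepsilon\,\mathsf s^*\mathbf P\eta=\mathbf U\mathbf K(\mathbf I-\mathbf S_\varepsilon^2).\tag{7}
$$
*Moreover $\mathbf S_\varepsilon\succeq f_\varepsilon(\mathbf K)$, with equality if and only if $\mathcal R(\mathbf P\eta)\subset\mathcal R(\mathsf s)$.*

*Proof.* Write $\mathbf S=\mathbf S_1$.

**Step 1: Integration by parts.** Choose Borel maps $t_n$ with finitely many values that converge to the identity in $L^2(\nu;\mathcal H)$. Let $\pi^n$ maximize $\mathbb E\langle X,t_n(Y)\rangle-\mathcal I$ over $\Pi(\mu,\nu)$. These objectives converge uniformly to $\mathcal J$. The form of the density of $\pi_1$ gives
$$
\mathrm{KL}(\pi^n\|\pi_1)=\mathcal J(\pi_1)-\mathcal J(\pi^n)\to0,
$$
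so $\pi^n\to\pi_1$ in total variation. The conditional expectations under $\pi^n$ of a bounded function of $Y$ therefore converge in $L^2(\mu)$. Conditional expectations are contractions, so the same holds for every function in $L^2(\nu)$.

Under $\pi^n$ and given $X=x$, the vector $t_n(Y)$ takes its values $y_i$ with probabilities proportional to $c_ie^{\langle x,y_i\rangle}$. Its conditional mean $m_n(x)$ is thus of class $C_b^1$, with derivative equal to its conditional covariance. For $a=\mathbf A^{1/2}h$ and $b\in\mathcal H$, Definition 3.3 gives
$$
\mathbb E[\mathsf s(h)\langle b,m_n(X)\rangle]=\mathbb E[\langle a,t_n(Y)\rangle\langle b,t_n(Y)\rangle]-\mathbb E[\langle a,m_n(X)\rangle\langle b,m_n(X)\rangle].
$$
In the limit,
$$
\langle\mathsf s(h),\mathbf P\eta\,\mathbf B^{1/2}b\rangle=\langle\mathbf B^{1/2}\mathbf A^{1/2}h,(\mathbf I-\mathbf S^2)\mathbf B^{1/2}b\rangle.
$$
This proves (7) on $\overline{\mathcal R(\mathbf B)}$. Both sides of (7) vanish on $\ker\mathbf B$.

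**Step 2: Inversion.** By (7) and the Pythagorean theorem,
$$
\|\mathbf Sv\|^2=\|\mathbf K(\mathbf I-\mathbf S^2)v\|^2+\|(\mathbf I-\mathsf s\mathsf s^*)\mathbf P\eta v\|^2.\tag{8}
$$
The contraction $\mathbf S$ does not have $1$ as an eigenvalue. Otherwise a non-constant function of $Y$ would equal a function of $X$ almost surely, although $\pi_1$ is equivalent to $\mu\otimes\nu$. Hence the spectral projections $\mathbf E_n$ of $\mathbf S$ for $[0,1-1/n]$ converge strongly to $\mathbf I$.

Put $\mathbf Z_n=\mathbf S(\mathbf I-\mathbf S^2)^{-1}\mathbf E_n$. By (8), $\mathbf E_n\mathbf K^2\mathbf E_n\preceq\mathbf Z_n^2$. Lemma A.1 and (1) give
$$
f_1\big((\mathbf E_n\mathbf K^2\mathbf E_n)^{1/2}\big)\preceq f_1(\mathbf Z_n)=\mathbf S\mathbf E_n.
$$
Since $\mathbf K$ is compact, the left side converges to $f_1(\mathbf K)$. Thus $f_1(\mathbf K)\preceq\mathbf S$. If the last term of (8) vanishes identically, all these inequalities are equalities. Conversely, if $\mathbf S=f_1(\mathbf K)$, that term vanishes by (1). $\square$

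For Gaussian marginals $\pi_\varepsilon$ is Gaussian, so the regression is linear and equality holds. Then (7) and (1) give $\mathbf R_\varepsilon=\xi^*\mathbf P\eta=\mathbf Uf_\varepsilon(\mathbf K)$, which is Yun's formula. Equality also holds when $\nu$ is uniform on $\{-1,1\}$ and $\mu\propto\cosh(x/\varepsilon)^{-a}dx$ with $a>0$, since $\mathbb E[Y|X]=\tanh(X/\varepsilon)$ is proportional to the score.

### 3.3. Entropic Bias

The last theorem assumes only second moments. Its proof uses Minty's midpoint coordinates, which appear in [6] for lower bounds, and the kernel description of entropic self-transport from Feydy et al. [11]. Step 2 is a Hilbert space form of the self-coupling inequality of [20].

**Theorem 3.5** (Gaussians Maximize the Bias). *If $\operatorname{Cov}\mu\preceq\mathbf A$ and $\operatorname{Cov}\nu\preceq\mathbf B$, then for every $\varepsilon>0$,*
$$
\mathcal W_{2,\varepsilon}^2(\mu,\nu)-\mathcal W_2^2(\mu,\nu)\le\operatorname{tr}g_\varepsilon(\mathbf K).
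$$
*Equality holds if and only if $(\mu,\nu)$ is effectively Gaussian.*

*Proof.* **Step 1: Reduction to self-transport.** Let $(X,Y)$ be an optimal coupling for $\mathcal W_2$. For $\lambda_j>0$, put
$$
M_j=\sqrt{\lambda_j}\,(\xi_j+\eta_j)/2.
$$
Then $\mathbb EM_j^2\le\lambda_j$, so $M=(M_j)$ has a law $\rho$ on $\ell^2$ with finite second moment.

Let $(M,M')$ minimize $\frac12\mathbb E\|M-M'\|^2+\mathcal I$ over $\Pi(\rho,\rho)$, and put $\kappa(z,z')=e^{-\|z-z'\|^2/2}$. By uniqueness, the minimizer is symmetric. Its density has the form $e^{w(z)+w(z')}\kappa(z,z')$, and the minimum is $2\int w\,d\rho$.

Given $(M,M')$, draw $(X,Y)$ and $(X',Y')$ independently from the optimal coupling conditioned on $M$ and on $M'$, respectively. Then $(X,Y')$ couples $\mu$ and $\nu$, and its mutual information is at most that of $(M,M')$. By exchangeability, (2), and $ab\le(a+b)^2/4$,
$$
\mathbb E\langle X,Y\rangle-\mathbb E\langle X,Y'\rangle=\frac12\sum_j\lambda_j\,\mathbb E[(\xi_j-\xi_j')(\eta_j-\eta_j')]\le\frac12\mathbb E\|M-M'\|^2.
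$$
Using $(X,Y')$ as a competitor, we obtain
$$
\mathcal W_{2,1}^2-\mathcal W_2^2\le4\int w\,d\rho.\tag{9}
$$

**Step 2: Comparison with the Gaussian.** Let $\gamma=\bigotimes_jN(0,\lambda_j)$ on $\ell^2$, and define
$$
w_*(z)=\sum_j\Big[\frac{1-r_j}2z_j^2-\frac14\log(1-r_j^2)\Big].
$$
By (1), $r_j+1/\lambda_j=1/r_j$ and $1+r_j\lambda_j=1/(1-r_j^2)$. A Gaussian integral then gives
$$
\int\kappa(z,z')e^{w_*(z')}\gamma(dz')=e^{-w_*(z)}\qquad\text{for all }z\in\ell^2.
$$

For positive measures, write $[\sigma,\tau]=\iint\kappa\,d\sigma\,d\tau$. The kernel $\kappa$ is positive definite, so $[\sigma,\tau]^2\le[\sigma,\sigma][\tau,\tau]$ for finite measures. Monotone convergence extends this to $\sigma$-finite measures. The measures $\sigma=e^w\rho$ and $\sigma_*=e^{w_*}\gamma$ satisfy $[\sigma,\sigma]=[\sigma_*,\sigma_*]=1$. Therefore
$$
\int e^{w-w_*}d\rho=[\sigma,\sigma_*]\le1.
$$
By Jensen's inequality and $\mathbb EM_j^2\le\lambda_j$,
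$$
4\int w\,d\rho\le4\int w_*\,d\rho\le\sum_j\big[2\lambda_j(1-r_j)-\log(1-r_j^2)\big]=\operatorname{tr}g_1(\mathbf K).
$$
Together with (9), this proves the bound.

**Step 3: Equality.** Equality forces $w=w_*$ almost surely under $\rho$, and $[\sigma,\sigma_*]=1$. Apply the Cauchy–Schwarz inequality to $\sigma$ and $\sigma_*+t\delta_z$, and let $t\downarrow0$. This gives $[\sigma,\delta_z]\le[\sigma_*,\delta_z]$, and the reverse inequality follows by symmetry.

Hence the finite measures $e^{-\sum r_jz_j^2/2}\rho$ and $e^{-\sum r_jz_j^2/2}\gamma$ have the same finite Laplace transform, so $\rho=\gamma$. Then $\mathbb E(\xi_j+\eta_j)^2=4$, which forces $\xi_j=\eta_j=M_j/\sqrt{\lambda_j}$. These variables are i.i.d. $N(0,1)$. The converse follows from Theorem 2.1 and the reduction after it. $\square$

**Corollary 3.6** (Nonparametric Rate). *If, in addition, $\lambda_j\le cj^{-\alpha}$ with $\alpha>1$, then for every $\varepsilon>0$,*
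$$
\mathcal W_{2,\varepsilon}^2(\mu,\nu)-\mathcal W_2^2(\mu,\nu)\le c^{1/\alpha}\varepsilon^{1-1/\alpha}\int_0^\infty g_1(t^{-\alpha})\,dt.
$$
*The constant is optimal.*

*Proof.* We have $g_\varepsilon(x)=\varepsilon g_1(x/\varepsilon)$ and $g_1'=2(1-f_1)>0$. Hence $\sum_jg_\varepsilon(\lambda_j)\le\int_0^\infty g_\varepsilon(ct^{-\alpha})\,dt$, and a change of variables gives the bound. Gaussian marginals with $\lambda_j=cj^{-\alpha}$ attain it asymptotically as $\varepsilon\downarrow0$ [19, Corollary 3.5]. $\square$

## 4. Discussion

The Gaussian solution is extremal in three ways. It has the largest correlations under a curvature bound, the smallest regression operator at given Fisher information and target covariance, and the largest bias at given covariances. In particular, the trace-class regularity found in [19] persists under log-concave perturbations, and its bias rates are the worst possible over all marginals.

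We have not treated the selection of a limiting coupling for non-Gaussian marginals. We also do not know whether, for $\mu\in\mathcal C(\mathbf A)$ and $\nu\in\mathcal C(\mathbf B)$, every singular value of $\mathbf P$ is bounded by its Gaussian counterpart. In the regular setting, Proposition 3.2 gives this for the indices $j$ with $\lambda_j\ge\lambda_1/\sqrt2$.

## Appendix A. Lemmas

**Lemma A.1.** *If $\mathbf Z_1,\mathbf Z_2$ are bounded non-negative operators with $\mathbf Z_1^2\preceq\mathbf Z_2^2$, then $f_1(\mathbf Z_1)\preceq f_1(\mathbf Z_2)$.*

*Proof.* By (1),
$$
f_1(\sqrt t)=\Big(1-\frac2{1+\sqrt{1+4t}}\Big)^{1/2}.
$$
This function is a composition of increasing affine maps, square roots, and $s\mapsto-1/s$ on $(0,\infty)$. Each of these is operator monotone. $\square$

The next estimate is due to Kolesnikov [14]. We include a proof.

**Lemma A.2.** *In the regular setting, the Brenier map $T$ from $\gamma=N(0,\mathbf B)$ to $\nu$ satisfies $\int|\mathbf B^{-1/2}\partial_iT|^2d\gamma\le\lambda_i^{-2}$.*

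*Proof.* For $e\in\mathbb R^d$, put $T_e=T(\cdot+e)$ and $\nu_s=((1-s)T+sT_e)_\#\gamma$. By data processing,
$$
\mathrm{KL}(\nu_1\|\nu)\le\mathrm{KL}(N(e,\mathbf B)\|\gamma)=\tfrac12|\mathbf B^{-1/2}e|^2.
$$
Both $T$ and $T_e$ are gradients of convex functions. Thus $(\nu_s)$ is a generalized geodesic, along which $\int\nu_s\log\nu_s$ is convex [1, Proposition 9.3.9]. Adding $\int W\,d\nu_s$ and using $\nabla^2W\succeq\mathbf B^{-1}$, we get
$$
0\le\mathrm{KL}(\nu_s\|\nu)\le s\,\mathrm{KL}(\nu_1\|\nu)-\frac{s(1-s)}2\int|\mathbf B^{-1/2}(T_e-T)|^2d\gamma.
$$
Dividing by $s$ and letting $s\downarrow0$ gives $\int|\mathbf B^{-1/2}(T_e-T)|^2d\gamma\le|\mathbf B^{-1/2}e|^2$. Now divide by $|e|^2$, let $e\to0$ along the $i$-th axis, and apply Fatou's lemma. $\square$

The last lemma uses the shadow construction of Eckstein and Nutz [9].

**Lemma A.3.** *If $\mu_m\to\mu$ and $\nu_m\to\nu$ in $\mathcal W_2$, then their EOT couplings $\pi^m$ converge to $\pi_\varepsilon$ in $\mathcal W_2$.*

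*Proof.* The couplings $\pi^m$ are tight and have uniformly integrable second moments. So every subsequence has a further subsequence that converges in $\mathcal W_2$ to some $\pi\in\Pi(\mu,\nu)$. Along it, joint lower semicontinuity of $\mathrm{KL}$ gives $\mathcal J(\pi)\ge\limsup\mathcal J(\pi^m)$.

Apply optimal transport kernels from $\mu$ to $\mu_m$ and from $\nu$ to $\nu_m$ independently to the two coordinates of $\pi_\varepsilon$. The resulting couplings converge to $\pi_\varepsilon$ in $\mathcal W_2$. By data processing, their mutual information is at most $\mathcal I(\pi_\varepsilon)$. Optimality of $\pi^m$ therefore gives $\liminf\mathcal J(\pi^m)\ge\mathcal J(\pi_\varepsilon)$. By uniqueness, $\pi=\pi_\varepsilon$. $\square$
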